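# Roots of Unity Decide When One Input-Output History Feedback Controller Globally Stabilizes a Plant under Every Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-output history feedback controller (IOHFC) can be encrypted with multiplicative depth one because it is linear. With a saturating actuator, however, linear feedback may fail to stabilize a plant globally. This paper considers controllable and observable discrete-time plants without noise or quantization. The saturations are the bounded 1-Lipschitz gradients of convex functions that vanish only at the origin. One linear time-invariant controller achieves global asymptotic stability under every such saturation if and only if three conditions hold: no eigenvalue of the plant lies outside the unit circle, the Jordan blocks on the circle have size at most two, and the blocks of size two occur only at roots of unity. In that case, an explicit IOHFC suffices. For IOHFCs, the same criterion is also exact under the standard saturation alone, provided that the plant has one input and at most one repeated eigenvalue on the circle, up to conjugation. In particular, a sampled complex double integrator is globally stabilizable by an IOHFC exactly when its frequency is a rational multiple of the sampling frequency, excluding the sampling periods that destroy controllability.

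## I. Introduction

Encrypted control delegates a control law to a server that sees only ciphertexts. Because each homomorphic multiplication uses part of a limited budget, the state recursion of a dynamic controller cannot be evaluated directly forever. Teranishi, Sadamoto, and Kogiso [1] removed the recursion. Their IOHFC multiplies a constant gain by a finite record of outputs and re-encrypted inputs. A related use of re-encryption appears in [2].

The stability analysis in [1] assumes that the actuator applies every command. A real actuator saturates. The plant can then re-encrypt the input that was actually applied, which gives anti-windup compensation at no additional cryptographic cost. This study asks which plants can be globally stabilized in that way.

### A. Problem of stabilization by saturated linear feedback

A controllable plant can be globally stabilized by bounded nonlinear feedback exactly when no eigenvalue lies outside the unit circle [3]. The known designs combine several saturations inside the controller [3], [4], and these are expensive to evaluate over ciphertexts. Linear feedback can cover any prescribed bounded set of initial states [5], but its gain depends on that set.

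Global stabilization by a fixed linear law has been studied since the work of Fuller [6]. In continuous time, saturated linear state feedback cannot globally stabilize a chain of three or more integrators [6], [7]. Positive results are known for neutrally stable plants and for double integrators, including the discrete-time one [8], [9]. Chitour [10] proved a positive result for the continuous-time *complex double integrator*, whose eigenvalues $\pm\mathrm j\omega$ have Jordan blocks of size two.

These results suggest that the sizes of the Jordan blocks decide the question. In discrete time, they do not.

### B. Control system architecture

The architecture and threat model are those of [1], except that the decrypted command $v_t$ passes through a saturation. The applied input $u_t$ is re-encrypted and stored by the controller.

The analysis is in real arithmetic, with zero reference and no noise. A given plaintext modulus represents only a bounded range of signals. Global stability means that one gain can be kept however far that range is enlarged.

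### C. Contribution

This study obtains the following results.

1. Theorem 1 characterizes the plants, with any number of inputs, that one linear time-invariant controller globally stabilizes under every saturation in Definition 1. To our knowledge, no such characterization was known.
2. Theorem 2 gives an explicit IOHFC for all these plants. It covers componentwise clipping and projection onto any compact convex neighborhood of the origin.
3. Theorem 3 shows that the criterion stays exact for IOHFCs when the saturation is known to be the standard one. It assumes one input, and that the largest Jordan block on the unit circle, if larger than one, occurs at a single eigenvalue up to conjugation.

Necessity for a single fixed saturation is not proved outside the assumptions of Theorem 3.

Several tools come from earlier work. The positive result uses a multiplier of the class introduced in [11], [12]. Phase restrictions at rational frequencies, and nonlinearities tailored to sustain a periodic solution, appear in [13], [14]. Those works are the closest precedents for the negative results. The periodic solutions below are relay oscillations in the sense of Tsypkin [15], and they are found with Bang's sign-selection argument [16]. The unbounded solutions are obtained by the methods of Chetaev and Lyapunov–Perron.

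### D. Outline

Section II defines the closed loop and states the criterion. Section III constructs the controller. Section IV proves necessity, and Section V treats the standard saturation. Section VI gives examples, and Section VII concludes the paper.

## II. Preliminaries

### A. Notation

The imaginary unit is $\mathrm j$. For a matrix $M$, the conjugate transpose is $M^*$, the spectral radius is $\rho(M)$, and $\operatorname{Re}M=(M+M^*)/2$. The matrix is *Schur* if $\rho(M)<1$.

An eigenvalue is *critical* if its modulus is one. Its *index* is the size of its largest Jordan block.

The backward shift is $w$, so that $(wu)_t=u_{t-1}$. In transfer functions, $w=1/z$. For $|\lambda|=1$, let
$$\Theta_\lambda=\frac1{z/\lambda-1}=\frac{\lambda w}{1-\lambda w}.$$
On the unit circle, $\operatorname{Re}\Theta_\lambda=-1/2$ away from the pole.

### B. Saturated closed-loop system

Consider the plant
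$$x_{t+1}=A_px_t+B_pu_t,\qquad y_t=C_px_t,\qquad u_t=\sigma(v_t),\tag{1}$$
where $x_t\in\mathbb R^n$ and $u_t,v_t\in\mathbb R^m$. As in [1], the plant is controllable and observable.

**Definition 1.** A *saturation* is a map $\sigma=\nabla\varphi$, where $\varphi:\mathbb R^m\to\mathbb R$ is convex and $\varphi(0)=0$, such that $\sigma$ is bounded, is 1-Lipschitz, and vanishes exactly at the origin.

The *standard saturation* $\operatorname{sat}$ clips each component to $[-1,1]$. For $m=1$, Definition 1 admits every bounded nondecreasing 1-Lipschitz function that vanishes exactly at zero.

A *linear controller* is a system
$$x^c_{t+1}=Ax^c_t+By_t+Eu_t,\qquad v_t=Cx^c_t+Dy_t.\tag{2}$$
An IOHFC of length $L$ is
$$v_t=Kd_t,\qquad d_t=[\,y_{t-L}^\top\ \cdots\ y_t^\top\ \ u_{t-L}^\top\ \cdots\ u_{t-1}^\top\,]^\top.\tag{3}$$
It is a case of (2) with nilpotent $A$, and its state is the stored history.

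With $\xi=(x,x^c)$, the closed loop is
$$\xi_{t+1}=\mathsf A\xi_t+\mathsf Bu_t,\qquad v_t=\mathsf K\xi_t,\qquad u_t=\sigma(v_t),\tag{4}$$
$$\mathsf A=\begin{bmatrix}A_p&O\\BC_p&A\end{bmatrix},\qquad \mathsf B=\begin{bmatrix}B_p\\E\end{bmatrix},\qquad \mathsf K=[\,DC_p\ \ C\,].$$
The first two equations of (4) form its *linear part*. Put $G(z)=-\mathsf K(zI-\mathsf A)^{-1}\mathsf B$. At a pole $\lambda$ of order $r$ on the unit circle, define the leading coefficient $G_\lambda\ne0$ by
$$G=G_\lambda\Theta_\lambda^r+O(|z-\lambda|^{1-r}).$$

The loop is *GAS* if $\xi=0$ is globally asymptotically stable. In particular, the initial history of an IOHFC is arbitrary.

### C. Stabilizability criterion

**Definition 2.** A square matrix satisfies *condition (R)* if:

- its spectral radius is at most one;
- each critical eigenvalue has index at most two;
- each critical eigenvalue of index two is a root of unity.

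**Theorem 1.** For the plant (1), the following are equivalent.

1. $A_p$ satisfies (R).
2. Some IOHFC makes the loop GAS for every saturation.
3. Some linear controller makes the loop GAS for every saturation.

*Proof.* Theorem 2 gives 1)⇒2), and 2)⇒3) is immediate. For 3)⇒1), see Appendix C. ∎

**Remark 1.** Suppose that $A_p$ has rational entries and $\rho(A_p)\le1$. By Kronecker's theorem, a critical eigenvalue is a root of unity exactly when it is an algebraic integer. Re-encryption removes the integrality requirement on a controller [1], [2], but saturation imposes one on the repeated modes of the plant.

## III. Globally Stabilizing IOHFC

Assume (R). Choose $q\ge1$ such that $\lambda^q=1$ for every critical eigenvalue of index two. In Jordan coordinates, the part of the plant belonging to a critical eigenvalue $\lambda$ is
$$b^\lambda_{t+1}=\lambda(b^\lambda_t+F_\lambda u_t),\qquad a^\lambda_{t+1}=\lambda(a^\lambda_t+S_\lambda b^\lambda_t+F'_\lambda u_t).\tag{5}$$
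The vector $b^\lambda$ has one entry for each Jordan block, and $a^\lambda$ has one for each block of size two. The matrix $S_\lambda$ selects the latter blocks, so $S_\lambda S_\lambda^*=I$. Controllability implies that $F_\lambda$ has full row rank. Conjugate eigenvalues are given conjugate coordinates.

Define
$$o^\lambda=F_\lambda^*b^\lambda+F_\lambda^*S_\lambda^*a^\lambda-F_\lambda'^*S_\lambda b^\lambda.$$
The last two terms are absent when the index is one.

Choose scalar polynomials $g_\lambda(w)$ as follows.

- If $\lambda^q\ne1$, then $g_\lambda$ vanishes at all $q$th roots of unity, and $h_\lambda=(1-w^q)g_\lambda$ equals one at $w=1/\lambda$.
- If $\lambda^q=1$, then $g_\lambda$ vanishes at all $q$th roots of unity except $1/\lambda$. The polynomial $h_\lambda=(1-w^q)g_\lambda\Theta_\lambda$ has value one and derivative zero at $w=1/\lambda$.

Each case is a Hermite interpolation problem with $q+1$ conditions, so it has a unique solution of degree at most $q$. The control law is
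$$v=-\varepsilon\sum_\lambda g_\lambda(w)\,o^\lambda,\tag{6}$$
where the sum runs over the critical eigenvalues. The command is real by conjugate symmetry.

By observability, $x_t$ is a linear function of the preceding $n$ inputs and outputs. Substituting this function into (6) gives an IOHFC of length $L=n+q$. Whatever its initial history, this IOHFC satisfies (6) for $t\ge L$.

**Theorem 2.** Suppose that $A_p$ satisfies (R). For all sufficiently small $\varepsilon>0$, the IOHFC obtained from (6) makes the loop GAS for every saturation.

*Proof.* See Appendix A. ∎

The parameter $\varepsilon$ depends on neither the saturation nor the initial state.

## IV. Analysis of Periodic Solutions

This section explains the root-of-unity condition. For scalar $G$, call a pole $\lambda$ of order $r$ on the unit circle *aligned* if $G_\lambda(\mathrm j\delta)^{-r}$ is a negative real number for some real $\delta\ne0$. A double pole is aligned exactly when $G_\lambda>0$.

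**Lemma 1.** Let $m=1$ and $\rho(\mathsf A)\le1$. Let $r\ge2$ be the largest order of a pole of $G$ on the unit circle. Suppose that:

- every pole of order $r$ on the circle is aligned;
- one of these poles is not a root of unity;
- either $r$ is even, or these poles form one conjugate pair.

Then, for every $M\ge1$, the linear part of (4) has a periodic trajectory with $u_t\in\{-1,1\}$ and $u_tv_t>M$ for all $t$. This trajectory solves (4) with $\sigma=\operatorname{sat}$.

*Proof.* See Appendix B. ∎

Stability under saturations of small slope forces the poles on the circle to be at most double and the double poles to be aligned. By Lemma 1, alignment then produces an oscillation unless every double pole is a root of unity. Appendix C carries out this argument for any number of inputs.

**Remark 2.** The margin $M$ is arbitrary. Hence these oscillations persist under any bounded error in the command, such as the error from quantizing the history.

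**Remark 3.** Let $m=1$ and $L\ge1$, and let $\lambda$ be a nonreal critical eigenvalue of index two. The coefficient of $\Theta_\lambda^2$ in $G$ is a real-linear function of $K$ with range $\mathbb C$. Appendix C shows that it must be real. Thus the gains that are GAS for every saturation lie in a hyperplane. Unlike linear stability [1, Theorem 2], this property can be destroyed by arbitrarily small errors in the gain.

## V. Analysis of the Standard Saturation

A designer who knows the saturation exactly need not tolerate small slopes, and might hope to stabilize more plants. The next theorem excludes this for a class containing the chains of integrators and of identical oscillators.

**Theorem 3.** Let $m=1$ and $\sigma=\operatorname{sat}$. Suppose that the largest index of a critical eigenvalue of $A_p$, if greater than one, is attained by only one eigenvalue up to conjugation. Then some IOHFC makes the loop GAS if and only if $A_p$ satisfies (R). If (R) fails, no controller (2) with Schur $A$ makes the loop GAS.

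*Proof.* See Appendix D. ∎

The negative statement covers static feedback and all history lengths.

## VI. Examples

Sample the complex double integrator of [10] with a zero-order hold of period $\tau$, and measure its state. If $\omega\tau\notin\pi\mathbb Z$, the sampled plant is controllable and has eigenvalues $e^{\pm\mathrm j\omega\tau}$ of index two. By Theorem 3, an IOHFC globally stabilizes it under the standard saturation if and only if
$$\omega\tau/\pi\in\mathbb Q.$$
Thus the continuous-time result has no sampled counterpart for almost every $\tau$, however fast the sampling is.

For an explicit case, consider
$$(1-\alpha w+w^2)^2y=wu,\qquad |\alpha|<2.$$
For rational $\alpha$, condition (R) holds exactly when $\alpha\in\{-1,0,1\}$. In particular, no IOHFC globally stabilizes the plant with $\alpha=1/2$ under the standard saturation.

For $\alpha=0$, one can use
$$v_t=0.5y_{t-1}-0.1y_{t-3}-0.4y_{t-5}.$$
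To check this, take $q=4$. The function $Z=(1-w^4)(1+G)$ equals $0.4/(1+w^2)$ plus a polynomial. On the unit circle, with $\chi=\operatorname{Re}w^2$,
$$\operatorname{Re}Z=\tfrac12|1-w^2|^2(1.1+2.2\chi+1.6\chi^2),$$
and the last factor is positive. The feedback polynomial vanishes at $\pm1$ but not at $\pm\mathrm j$. Also, the input of a bounded trajectory has no component at $\pm\mathrm j$. These facts give properties (a)–(d) in Appendix A, so the loop is GAS for every saturation.

## VII. Conclusion

This paper determined the discrete-time plants that one linear time-invariant controller can globally stabilize under every saturation in Definition 1. The IOHFC stabilizes all of them, so its finite history loses nothing in this respect. The criterion depends on the arithmetic of the repeated eigenvalues as well as on their Jordan structure.

For one input and the standard saturation alone, two cases remain open. One is a plant with several eigenvalue pairs of maximal index. The other is a controller with its own poles on the unit circle. Exact criteria for several inputs under a fixed saturation are also left for future work.

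## Appendix

### A. Proof of Theorem 2

Put $e=v-u$ and $p=(w^q-1)e$. The transfer function from $u$ to $p$ is $Z=(1-w^q)(I+G)$.

**Step 1: Four properties of the linear part.** We show the following for small $\varepsilon$.

**(a)** From some fixed time on,
$$p=T(w)u+\varepsilon\sum_\lambda H_\lambda^*s^\lambda,\qquad s^\lambda_{t+1}=\lambda(s^\lambda_t+H_\lambda u_t),$$
where $T$ is a real polynomial matrix and $s^\lambda_t$ is linear in $x_t$.

**(b)** For some $\kappa>0$, $\operatorname{Re}Z\succeq\kappa|1-w^q|^2I$ on the unit circle away from the poles.

**(c)** Along a bounded trajectory on $\mathbb Z$ with $q$-periodic input, the time average of $u^\top v$ is nonpositive.

**(d)** $\mathsf K$ annihilates no eigenvector of $\mathsf A$ with a critical eigenvalue.

Write $Z=(1-w^q)I+\varepsilon\sum Z_\lambda$, where $Z_\lambda$ maps $u$ to $(1-w^q)g_\lambda o^\lambda$. Fix $\lambda$ and omit it from the notation. We have $h(1/\lambda)=1$ and $(1-\lambda w)b=\lambda wFu$. Hence $h(w)b-b$ is a polynomial filter of $u$.

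If $\lambda^q\ne1$, this gives the form in (a) with $H=F$ and $s=b$. Here $Z_\lambda=h\Theta F^*F$. Its Hermitian part is bounded on the circle, because $(h-1)\Theta$ is a polynomial. Moreover, $Z_\lambda$ vanishes to second order at every $q$th root of unity.

If $\lambda^q=1$, put $H=SF$, $s=Sb$, and $W=H^*F'-F'^*H$. By (5),
$$(1-w^q)g\,o=h(w)\big[(F^*F+W)u+H^*s\big].$$
This again has the form in (a), and
$$Z_\lambda=h\,(F^*F+W+\Theta H^*H).$$
The matrix $W$ is skew-Hermitian, and $H^*H\preceq F^*F$. At a small angular distance $\delta$ from $z=\lambda$, we have $h=1+O(\delta^2)$. Therefore
$$\operatorname{Re}Z_\lambda=F^*F-\big(\tfrac12+O(\delta)\big)H^*H+O(\delta^2)\succeq-O(\delta^2)I.$$
At the other $q$th roots of unity, $Z_\lambda$ vanishes to second order.

In both cases, $\operatorname{Re}Z_\lambda\succeq-c|1-w^q|^2I$ on the whole circle for some $c$. Since $\operatorname{Re}(1-w^q)=|1-w^q|^2/2$, property (b) holds for small $\varepsilon$.

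A trajectory as in (c) is a finite sum of exponentials $\mu^t$ with $|\mu|=1$. Denote the coefficients of $\mu^t$ by hats. The average of $u^\top v$ is the sum of $\hat u^*\hat v$ over the $q$th roots of unity $\mu$.

If such a $\mu$ is not a critical eigenvalue, then $\hat v=0$, because every $g_\lambda$ vanishes at $1/\mu$. If $\mu=\lambda$, then $g_\lambda(1/\lambda)=1/q$ and $\hat v=-\varepsilon\hat o/q$. Equation (5) gives $F\hat u=0$ and $S\hat b=-F'\hat u$. Hence
$$\hat u^*\hat v=-\frac\varepsilon q\|F'\hat u\|^2\le0,$$
which proves (c).

An eigenvector as in (d) has $(a,b)\ne0$ and $Sb=0$. Its command is a nonzero multiple of $F^*(b+S^*a)$. If this vanishes, then $b+S^*a=0$, since $F^*$ is injective. Applying $S$ gives $a=0$ and then $b=0$, a contradiction.

**Step 2: An energy inequality.** Let $\sigma=\nabla\varphi$ be a saturation or the identity. A convex function with a 1-Lipschitz gradient satisfies [17, Theorem 2.1.5]
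$$\tfrac12\|\sigma(v')-\sigma(v)\|^2\le\varphi(v')-\varphi(v)-\sigma(v)^\top(v'-v)\le\tfrac12\|v'-v\|^2.$$
Define $\Psi_t=\varphi(v_t)-\|u_t\|^2/2$. Take $v=v_t$, with $v'=v_{t-q}$ in the left inequality and $v'=e_t$ in the right one. This gives
$$u_t^\top p_t\le\Psi_{t-q}-\Psi_t,\qquad \Psi_t\ge\varphi(e_t)\ge0.\tag{7}$$

For each term in (a),
$$\operatorname{Re}(u_t^\top H^*s_t)=\tfrac12\big(\|s_{t+1}\|^2-\|s_t\|^2-\|Hu_t\|^2\big).$$
Sum $u_t^\top p_t$ from a fixed, sufficiently large $t_0$ to any $t_1\ge t_0$. The terms in $s$ telescope. What remains is the quadratic form of the polynomial filter
$$T-\frac\varepsilon2\sum_\lambda H_\lambda^*H_\lambda,$$
whose Hermitian part on the circle is $\operatorname{Re}Z$.

Truncating $u$ to $[t_0,t_1]$ changes this form only through samples near $t_0$. Parseval's identity, (b), and (7) therefore give
$$\varphi(e_{t_1})+\kappa\sum_{t=t_0+q}^{t_1}\|u_t-u_{t-q}\|^2\le c(\xi_0).\tag{8}$$
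The bound $c(\xi_0)$ is independent of $t_1$ and tends to zero as $\xi_0\to0$.

**Step 3: Stability.** First let $\sigma$ be the identity. Suppose that $\mathsf A+\mathsf B\mathsf K$ has an eigenvalue $\mu$ with $|\mu|\ge1$. The corresponding solution has $u_t=v_t=\mu^t\hat u$. Applying (8) to its real and imaginary parts gives $(1-\mu^{-q})\hat u=0$.

If $\hat u\ne0$, the solution is $q$-periodic, which contradicts (c). If $\hat u=0$, it contradicts (d) or $\rho(\mathsf A)\le1$. Thus $\mathsf A+\mathsf B\mathsf K$ is Schur.

Now let $\sigma$ be a saturation. Then
$$\xi_{t+1}=(\mathsf A+\mathsf B\mathsf K)\xi_t-\mathsf Be_t.\tag{9}$$
The convex function $\varphi$ has the origin as its only minimizer, so it is positive definite and radially unbounded. By (8) and (9), all solutions are bounded and the origin is stable.

Any pointwise limit of time shifts of a solution, with shifts tending to infinity, is a bounded solution on $\mathbb Z$. By (8), its input is $q$-periodic. The left inequality in Step 2, added to its version with $v$ and $v'$ exchanged, gives $u^\top v\ge\|u\|^2$ when $v'=0$. Hence (c) forces $u=0$ along the limit, and then $v=0$.

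It follows that $v_t\to0$ and $e_t\to0$ along the original solution. Equation (9) gives $\xi_t\to0$. ∎

### B. Proof of Lemma 1

**Step 1: A finite test.** Suppose that $I+\mathsf A^q$ is invertible. Every input with $u_{t+q}=-u_t$ then has a unique state response with the same property. On $q$ consecutive samples, $v=\Pi u$ for a real matrix $\Pi$.

Put $\theta_k=(2k+1)\pi/q$ for $0\le k<q$. The orthogonal vectors $(e^{\mathrm j\theta_kt})_t$ are eigenvectors of $\Pi$, with eigenvalues $-G(e^{\mathrm j\theta_k})$. Define
$$P=-\frac1q\sum_k\operatorname{Re}G(e^{\mathrm j\theta_k}),\qquad Q=\Big(\sum_k|\operatorname{Im}G(e^{\mathrm j\theta_k})|^2\Big)^{1/2}.$$
Every diagonal entry of the symmetric part $\Pi_s$ equals $P$. Every row of the antisymmetric part has norm $Q/\sqrt q$.

Following [16], choose $u\in\{-1,1\}^q$ to maximize $u^\top\Pi_su$. Changing the sign of $u_t$ cannot increase this form, so $u_t(\Pi_su)_t\ge P$. The Cauchy–Schwarz inequality gives
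$$u_tv_t\ge P-Q\quad\text{for all }t.$$
It remains to make $P-Q$ arbitrarily large.

**Step 2: Choice of $q$.** List the critical eigenvalues of $\mathsf A$ as $\lambda_1,\lambda_2,\dots$, where $\lambda_1$ is a pole of order $r$ that is not a root of unity.

The closure of $\{(\lambda_i^q)_i:q\ge1\}$ is a compact subgroup of a torus. Its identity component is a torus that projects onto the first circle. The closure therefore contains a curve $s\mapsto(e^{\mathrm j\alpha_is})_i$ with real $\alpha_i$ and $\alpha_1=1$.

Each function $1+e^{\mathrm j\alpha_is}$ has at most a simple zero at $s=\pi$. Approximate the point of the curve with $s=\pi\pm\eta$. For every small $\eta>0$, we obtain $q$ such that:

- every critical eigenvalue has angular distance at least $\kappa\eta/q$ from the grid $\{e^{\mathrm j\theta_k}\}$, where $\kappa>0$ is independent of $\eta$;
- one grid point lies within $2\eta/q$ of $\lambda_1$, on whichever side we prescribe.

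Choose the side on which $G_{\lambda_1}(\mathrm j\delta)^{-r}<0$.

**Step 3: Estimates.** Let $\delta_\lambda\in(-\pi,\pi]$ be the angle from $\lambda$ to $e^{\mathrm j\theta}$. Then
$$G(e^{\mathrm j\theta})=\sum_{\lambda\text{ of order }r}G_\lambda(\mathrm j\delta_\lambda)^{-r}+O\Big(\sum_i|\delta_{\lambda_i}|^{1-r}\Big).$$
The first sum is real by alignment. The grid spacing is $2\pi/q$ and $2r-2\ge2$, so $Q=O((q/\eta)^{r-1})$. The remainder contributes at most the same order to $P$.

The grid point nearest $\lambda_1$ contributes at least $|G_{\lambda_1}|q^{r-1}(2\eta)^{-r}$ to $P$. If $r$ is even, all other leading contributions are nonnegative. If $r$ is odd, the conjugate grid point contributes the same positive amount, and the remaining leading terms contribute $O(q^{r-1})$. Thus
$$P-Q\ge q^{r-1}\big(|G_{\lambda_1}|(2\eta)^{-r}-O(\eta^{1-r})\big).$$
This tends to infinity as $\eta\to0$. ∎

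### C. Proof of necessity in Theorem 1

The minimal polynomial of $A_p$ divides that of $\mathsf A$. It therefore suffices to prove (R) for $\mathsf A$.

A mode outside the unit circle diverges from a large initial value under any bounded input. Hence $\rho(\mathsf A)\le1$.

For real symmetric $0\prec\Gamma\preceq I$, the map $\Gamma^{1/2}\operatorname{sat}(\Gamma^{1/2}v)$ is a saturation, and it equals $\Gamma v$ near zero. Thus $\mathsf A+\mathsf B\Gamma\mathsf K$ is Schur. In particular, every critical eigenvalue $\lambda$ is controllable and observable. Its index $r$ is therefore the order of the pole of $G$ at $\lambda$.

Suppose that $r\ge2$, and fix $\Gamma\succ0$. Set $z=\lambda(1+g^{1/r}\zeta)$. As $g\downarrow0$,
$$\det(I+g\Gamma G(z))\to\det(I+\zeta^{-r}\Gamma G_\lambda)$$
locally uniformly for $\zeta\ne0$. The zeros of the left side are eigenvalues of $\mathsf A+g\mathsf B\Gamma\mathsf K$, so they satisfy $|z|<1$.

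Let $\chi$ be a nonzero eigenvalue of $\Gamma G_\lambda$. By Hurwitz's theorem, all solutions of $\zeta^r=-\chi$ have nonpositive real part. They sum to zero, so all are imaginary. This requires
$$r=2\quad\text{and}\quad\chi>0.\tag{10}$$

We claim that $G_\lambda+G_\lambda^\top\ne0$. Otherwise $\operatorname{tr}(\Gamma G_\lambda)=0$ for all $\Gamma\succ0$, and (10) makes $\Gamma G_\lambda$ nilpotent. For every positive diagonal $\Gamma$, we would then have
$$0=\operatorname{tr}\big((\Gamma G_\lambda)^2\big)=-2\sum_{i<k}\Gamma_{ii}\Gamma_{kk}(G_\lambda)_{ik}^2.$$
This forces $G_\lambda=0$, a contradiction.

Consequently, $\operatorname{tr}(\Gamma G_\lambda)\ne0$ for some $\Gamma\succ0$, and (10) gives $r=2$. Letting $\Gamma$ tend to a matrix of rank one shows that $\mathbf k^\top G_\lambda\mathbf k\ge0$ for every real $\mathbf k$. By the claim, the inequality is strict for some $\mathbf k$.

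Suppose that a double pole $\lambda$ is not a root of unity. Choose a real unit vector $\mathbf k$ with $\mathbf k^\top G_\lambda\mathbf k>0$. Every double pole of $\mathbf k^\top G\mathbf k$ on the circle is aligned. Apply Lemma 1 to $(\mathsf A,\mathsf B\mathbf k,\mathbf k^\top\mathsf K)$. It gives a periodic trajectory with $u_t=\pm\mathbf k$ and $u_t^\top v_t>1$.

Let $\sigma$ be the projection onto the convex hull of $\pm\mathbf k$ and the ball of radius $\eta$ about zero. This is a saturation. Choose $\eta>0$ so that
$$\eta\|v_t-u_t\|\le u_t^\top v_t-1$$
throughout one period. Then $(v_t-u_t)^\top(u'-u_t)\le0$ for every $u'$ in the hull, so $\sigma(v_t)=u_t$. The loop has a nonzero periodic solution, which contradicts GAS. ∎

### D. Proof of Theorem 3

Sufficiency follows from Theorem 2. For necessity, suppose that (R) fails, $A$ is Schur, and the loop is GAS. Then $\rho(\mathsf A)\le1$ and $\mathsf A+\mathsf B\mathsf K$ is Schur.

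The critical Jordan structure of $\mathsf A$ is that of $A_p$. Hence $G$ has one pole $\lambda$ of largest order $r\ge2$ on the circle, up to conjugation. Either $\lambda$ is not a root of unity, or $r\ge3$. In each case, we construct a solution that does not converge.

**Step 1: The system at large amplitude.** Each critical eigenvalue $\mu$ has one controllable Jordan block. Use the coordinates whose transfer functions from $u$ are $\Theta_\mu^i$, multiplied by $\mu^{-t}$. They obey
$$x^\mu_{i,t+1}=x^\mu_{i,t}+x^\mu_{i-1,t},\qquad x^\mu_{0,t}=\mu^{-t}u_t.$$
Put $\gamma=-2G_\lambda$ if $\lambda$ is nonreal, and $\gamma=-G_\lambda$ otherwise. In this appendix, write $x_i=\gamma x_i^\lambda$ and $x=(x_1,\dots,x_r)$. Then
$$v_t=\operatorname{Re}(\lambda^tx_{r,t})+\text{lower terms}.\tag{11}$$
The lower terms are linear, with bounded coefficients, in the stable modes and the coordinates with $i\le r-1$.

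Define
$$\Phi(X)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}|\operatorname{Re}(\lambda^tX)|.$$
The convergence is uniform under shifts of the summation interval. The subdifferential $\partial\Phi(X)$ consists of the $f$ such that $\operatorname{Re}(\bar fY)\le\Phi(Y)$ for all $Y$, with equality at $Y=X$. The limit system is
$$X_1'=\gamma f,\qquad X_i'=X_{i-1}\ \ (2\le i\le r),\qquad f\in\partial\Phi(X_r).\tag{12}$$
Give $X_i$ weight $i$, and set $[x]=\max_i|x_i|^{1/i}$.

**Lemma 2.** Let $V$ be continuous, weighted homogeneous of degree $\nu\ge1$, and positive somewhere. Suppose that $V$ is larger at time 1 than at time 0 along every solution of (12) with nonzero initial value. Then (4) has an unbounded solution.

*Proof.* The solutions of (12) on $[0,1]$ that start on $\{[x]=1\}$ form a compact set. Thus the increase of $V$ along them is at least some $2\kappa>0$.

Consider solutions of (4) whose modes other than $\lambda,\bar\lambda$ start at zero. Those modes are $O((1+t)^{r-1})$. Fix $c>0$. We claim that
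$$V(x_{t+\lceil R\rceil})\ge V(x_t)+\kappa R^\nu\tag{13}$$
whenever $R=[x_t]$ is sufficiently large and $t\le cR$.

Otherwise, take counterexamples with $R\to\infty$. The interpolated paths $s\mapsto R^{-i}x_{i,t+sR}$ are uniformly bounded and Lipschitz, so a subsequence converges. Along a further subsequence, $\lambda^{-t'}u_{t'}$ converges weakly to a function $f(s)$, where $t'=t+sR$.

For every $Y$, we have $u_{t'}\operatorname{Re}(\lambda^{t'}Y)\le|\operatorname{Re}(\lambda^{t'}Y)|$. By (11) and $uv\ge|v|-1$, equality holds up to $O(1/R)$ at $Y=R^{-r}x_{r,t'}$. Averaging over short intervals of $s$ gives $f\in\partial\Phi(X_r)$ almost everywhere. The limit therefore solves (12), which contradicts the choice of $\kappa$.

Now let $V(x)\le\bar V[x]^\nu$. When $V>0$ and $R\ge1$, inequality (13) and the concavity of the $\nu$th root show that $V^{1/\nu}$ increases by at least $\kappa'\lceil R\rceil$. The constant $\kappa'>0$ does not depend on $c$.

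Take $c=\bar V^{1/\nu}/\kappa'$ and a sufficiently large $V(x_0)$. Induction gives
$$V(x_t)^{1/\nu}\ge V(x_0)^{1/\nu}+\kappa't$$
at the successive times in (13), because this bound preserves both hypotheses of (13). ∎

**Step 2: $\lambda$ is not a root of unity.** If $\lambda$ is aligned, Lemma 1 gives a nonzero periodic solution. Suppose that it is not aligned.

Write $X=X_r$, so that $X^{(r)}=\gamma f$. Here $\Phi(X)=2|X|/\pi$ and $\bar Xf=\Phi(X)$. With $l=\lfloor r/2\rfloor$, define
$$J=\sum_{i=0}^{l-1}(-1)^i\,\overline{X^{(i)}}\,X^{(r-1-i)}.$$
Its derivative telescopes to
$$J'=\gamma\Phi(X)-(-1)^l\,\overline{X^{(l)}}\,X^{(r-l)}.$$

If $r=2l$, nonalignment means that $(-1)^l\gamma$ is not a positive real number. We can therefore choose $\beta\in\mathbb C$ with $\operatorname{Re}(\beta\gamma)>0$ and $(-1)^l\operatorname{Re}\beta<0$. Set $V=\operatorname{Re}(\beta J)$.

If $r=2l+1$, nonalignment means that $\operatorname{Re}\gamma\ne0$. Set
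$$V=(\operatorname{Re}\gamma)\Big(\operatorname{Re}J+\tfrac12(-1)^l|X^{(l)}|^2\Big).$$

In both cases, $V$ has degree $r+1$, and $V'$ is at least a positive multiple of $|X|$. A solution with nonzero initial value cannot have $X\equiv0$ on $[0,1]$, so $V$ increases strictly over that interval. Also, $V=0$ at $(0,\dots,0,1)$, so $V$ becomes positive along a solution from that point. Lemma 2 applies.

**Step 3: $\lambda$ is a root of unity and $r\ge3$.** The substitution $X_i(s)=s^iY_i(\log s)$ turns (12) into
$$Y_i'=Y_{i-1}-iY_i\quad(1\le i\le r),\qquad Y_0=\gamma f,\qquad f\in\partial\Phi(Y_r).\tag{14}$$
Apart from one case, which Lemma 2 settles, we find a nonzero periodic solution of (14) whose switchings are transversal. Constant solutions are allowed.

First let $\lambda$ be nonreal. The numbers $\pm\lambda^t$ are the $2N$th roots of unity for some $N\ge2$. Put $\Omega=e^{\mathrm j\pi/N}$. The norm $\Phi$ is linear on $2N$ equal sectors, and its gradient on each sector points along the bisector. After a rotation of coordinates,
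$$f=f_0\Omega^k\quad\text{when}\quad|\arg Y_r-k\pi/N|<\frac\pi{2N},\qquad f_0>0.$$

If $|\arg\gamma|<\pi/(2N)$, then $Y_i=\gamma f_0/i!$ is a constant solution in the interior of a sector.

If $|\arg\gamma|=\pi/(2N)$ and $r=3$, use
$$V=\operatorname{Re}(\overline{X'}X''/\gamma)-\Phi(X).$$
Along (12), $\frac d{ds}\Phi(X)=\operatorname{Re}(\bar fX')$ almost everywhere. Hence $V'=\operatorname{Re}(1/\gamma)|X''|^2$, and the coefficient is positive. If $X''\equiv0$, then $f=0$ and so $X\equiv0$. The function $V$ has degree three and takes positive values, so Lemma 2 settles this case.

In all remaining cases, there is
$$\phi\in\Big(\frac\pi{2N},\frac{r\pi}2\Big)\quad\text{with}\quad\phi\equiv\pm\arg\gamma\pmod{2\pi}.$$
Indeed, take $\phi=|\arg\gamma|$ if this exceeds $\pi/(2N)$, and otherwise take $\phi=2\pi-\pi/(2N)$. By reflection, assume that $\arg\gamma=\phi$.

For $h>0$, prescribe $Y_0(\tau)=\gamma f_0\Omega^{\lfloor\tau/h\rfloor}$. Let $Y_i$ be the periodic responses of the linear equations in (14). They satisfy $Y_i(\tau+h)=\Omega Y_i(\tau)$.

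Let $\Lambda$ be a nonzero real-linear functional on $\mathbb C$. On some interval of length $Nh$, the function $\Lambda(Y_0)$ is positive, except that it may vanish on the first step. We also have
$$(e^{i\tau}\Lambda(Y_i))'=e^{i\tau}\Lambda(Y_{i-1}),\qquad Y_i(\tau+Nh)=-Y_i(\tau).$$
Thus $e^\tau\Lambda(Y_1)$ rises from a negative to a positive value on that interval and vanishes exactly once. Repeating the argument shows that each $\Lambda(Y_i)$ has exactly one zero per time $Nh$. For $i\ge2$, the function $\Lambda(Y_{i-1})$ is nonzero at that zero.

It follows that $Y_i$ and $Y_{i-1}$ are always linearly independent over $\mathbb R$ for $i\ge2$. Hence $\arg Y_i$ has a nonzero derivative. It meets each line through the origin once per time $Nh$, and one step multiplies $Y_i$ by $\Omega$. It therefore increases by exactly $\pi/N$ per step.

Consequently, the angles
$$\alpha_i(h)=\arg\big(Y_{i-1}(0)/Y_i(0)\big),\qquad i\ge2,$$
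are continuous in $h$ and lie in $(0,\pi)$. Direct integration gives the corresponding first angle, $\alpha_1=\arg(\Omega-e^{-h})$.

As $h\to\infty$, we have $Y_i(0)\to\gamma f_0\Omega^{-1}/i!$ for $i\ge1$. Thus $\sum_i\alpha_i\to\pi/N$.

To treat $h\to0$, put $\beta=\pi/(Nh)$. The Fourier series of $Y_0$ has frequencies $k\beta$ with $k\equiv1\pmod{2N}$. Its coefficients are $c_0/k$, where $c_0\ne0$ does not depend on $h$. Hence, for $i\ge1$,
$$(\mathrm j\beta)^iY_i(0)\to c_0\sum_{k\equiv1\ (2N)}k^{-i-1}.$$
The last sum is positive, because its term $k=1$ dominates the others. Thus $\alpha_i\to\pi/2$ for $i\ge2$, and $\sum_i\alpha_i\to r\pi/2+\pi/(2N)$.

Some $h$ therefore satisfies $\sum_i\alpha_i=\phi+\pi/(2N)$. For this value, $\arg Y_r(0)=-\pi/(2N)$. Then $Y_r$ lies in sector $k$ during $(kh,(k+1)h)$ and crosses the edges transversally. The prescribed input equals $\gamma f$, so we have a periodic solution of (14).

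Finally, let $\lambda=\pm1$. Then $\gamma$ is real and $f=\operatorname{sign}Y_r$. For $\gamma>0$, there is a constant solution. For $\gamma<0$, use the construction above with $N=2$ and $\phi=\pi$. In coordinates along the sector edges, it splits into two copies of the real system. Either copy, after scaling, is the required solution.

**Step 4: From the periodic solution to the closed loop.** Let the period be $\log\theta$ with $\theta>1$. Shift the solution so that time zero is not a switching time, and put $t_k=\lceil\theta^k\rceil$.

At time $t$, normalize the state of (4) as follows:

- divide $x_i$ by $t^i$;
- divide each other critical coordinate $x_i^\mu$ by $t^{i+1/2}$;
- divide the stable modes by $t^{1/2}$.

Let $\mathcal F_k$ be the continuous map taking the normalized state at $t_k$ to that at $t_{k+1}$.

Define a comparison map $\mathcal F$. On the dominant coordinates, it is the period map of (14). On the other critical coordinates, it is the linear limit of their normalized unforced motion. On the stable coordinates, it is zero. The periodic solution gives a nonzero fixed point $\zeta^*$ of $\mathcal F$. Transversality and the implicit function theorem show that $\mathcal F$ is differentiable there.

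Uniformly near $\zeta^*$,
$$\mathcal F_k-\mathcal F=O(t_k^{-1/2}).\tag{15}$$
For the nondominant coordinates, this follows from $|u_t|\le1$.

For the dominant ones, put $s=t/t_k$. Compare $x_{i,t}/t_k^i$ with the solution $X_i(s)$ of (12) having the same value at $s=1$. Let $\mathcal E(s)$ be the largest error in coordinate $r$ up to time $s$.

By (11), $u_t=\operatorname{sign}\operatorname{Re}(\lambda^tX_r)$ unless $X_r$ lies within $O(\mathcal E(s)+t_k^{-1/2})$ of the switching set. By transversality, the exceptional times lie in boundedly many intervals whose total length has that order. Elsewhere, the average of $\lambda^{-t}u_t$ over a full period of $\lambda^t$ is exactly $f$.

The error in coordinate 1 is therefore $O(\mathcal E(s)+t_k^{-1/2})$. Since $r\ge2$, integration gives
$$\mathcal E(s)\le c\,t_k^{-1/2}+c\int_1^s\mathcal E(s')\,ds'.$$
Gronwall's inequality proves (15).

Let $\mathcal J=\mathcal F'(\zeta^*)$. Choose $\vartheta\in(\theta^{-1/2},1)$ different from the moduli of its eigenvalues. Consider
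$$\zeta_{k+1}=\mathcal J\zeta_k+\psi_k,\qquad k\ge k_0.$$
Solve this equation by summing forward on the spectral subspace with moduli below $\vartheta$, and backward on the complementary one. The solution operator is bounded in the norm $\sup_k\vartheta^{-k}\|\cdot\|$, uniformly in $k_0$. On bounded sets, it is continuous under pointwise convergence.

Now take
$$\psi_k=\mathcal F_k(\zeta^*+\zeta_k)-\zeta^*-\mathcal J\zeta_k.$$
By (15) and differentiability, $\psi_k=o(\vartheta^k)$ uniformly for $\|\zeta_k\|\le\vartheta^k$. For large $k_0$, we obtain a continuous self-map of this set of sequences, which is convex and compact in the product topology. The Schauder–Tychonoff theorem gives a fixed point.

The fixed point defines a solution of (4) whose normalized state at $t_k$ tends to $\zeta^*\ne0$. This solution is unbounded, which contradicts GAS. ∎
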